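# Adversarially Missing Labels without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Syed and Taskar, a labeler inspects the whole training set and then decides what to reveal about its labels. Their algorithm, GAME, accepts any convex loss. Their generalization bound, however, needs uniform convergence, which can fail for convex losses in high dimension. We ask whether a labeler can then cause overfitting merely by withholding labels.

Suppose the loss is convex and 1-Lipschitz, the label set is fixed and finite, and the label information determines the $m$ training labels up to $k$ errors. We measure expected excess risk over the best parameter in the unit ball, in the worst case over all dimensions. Optimally tuned GAME has rate $k^{1/4}/\sqrt m+k/m$. Our bounds match up to a factor $\log^{1/4}m$, and up to a constant when $k=\lfloor m^\beta\rfloor$ for a fixed $\beta\in(0,1)$ other than $2/3$. The minimax rate is $1/\sqrt m+k/m$, and it is attained by filling in the labels and training on a random half of the examples.

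## 1 Introduction

Syed and Taskar [1] study semi-supervised learning in which an adversary controls the label information. Their algorithm GAME finds a worst-case soft labeling and fits a ridge-regularized parameter to it. Their analysis of the optimization needs only a convex loss, while their analysis of generalization assumes uniform convergence.

For convex Lipschitz losses, uniform convergence can require a number of examples linear in the dimension [2, 3]. With complete labels this does not matter, because a ridge-regularized fit is stable and therefore generalizes in every dimension. An adversarial labeler weakens that argument. When one example changes, the labeler may hide an entirely different set of labels, and so the fit may move much further.

We determine what the labeler gains from this. The table shows worst-case rates for convex 1-Lipschitz losses and a fixed finite label set. Here $\alpha$ is the ridge coefficient, and $k$ bounds the uncertainty left by the labeler.

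| | Excess regularized risk | Excess risk at the best $\alpha$ |
|---|---|---|
| GAME, bound from stability | $\dfrac{k}{\alpha m}$ | $\sqrt{\dfrac km}$ |
| GAME, actual rate up to logarithms (Theorems 1–3) | $\dfrac{\sqrt k+k^2/m}{\alpha m}$ | $\dfrac{k^{1/4}}{\sqrt m}+\dfrac km$ |
| Minimax rate (Theorems 2 and 4) | $\dfrac{1+k^2/m}{\alpha m}$ | $\dfrac1{\sqrt m}+\dfrac km$ |

At $k=\sqrt m$ the last column reads $m^{-1/4}$, $m^{-3/8}$ and $m^{-1/2}$. Thus a labeler can make GAME overfit, though by much less than the stability bound allows. Against the right learner, inspecting the sample is worth only a constant factor.

### 1.1 Related work

The stability bound comes from Bousquet and Elisseeff [4] and Shalev-Shwartz et al. [2]. Sekhari et al. [5] use the corresponding $k/(\alpha m)$ bound for deleted examples in machine unlearning. Blanc and Valiant [6] show in great generality that subsampling turns an adversary who sees the sample into one who does not. Their reduction enlarges the sample polynomially, so it gives a rate $O(k/m+m^{-c})$ with $c$ well below $1/2$. Our algorithm uses their idea of subsampling, but keeps half of the data.

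Rates for stochastic convex optimization under arbitrary contamination, such as those of Gao et al. [7], depend on the dimension. For binary classes of finite VC dimension, Blanc [8] determines optimal errors under adversarial noise. Larsen, Pabbaraju and Shetty [9] show that even correctly labeled insertions can hurt learners that rely on exchangeability. To our knowledge, the last two rows of the table are new, apart from the elementary minimax lower bound.

Several ingredients are borrowed. Subtracting a linear term to make the loss nonnegative is the approach of Carmon, Livni and Yehudayoff [10]. Lemma 2 is a nonlinear version of the covering arguments of Maurey and of Zhang [11]. The loss in Theorem 3 uses nearly orthogonal overfitting directions, as in Feldman [3], and records the sample in the parameter, as in Schliserman, Sherman and Koren [12].

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be finite, with $|\mathcal Y|\ge2$. The training examples $z_i=(x_i,y_i)$, $i\in[m]$, are drawn independently from a distribution $\mathcal D$. We take $m\ge2$, an integer $1\le k\le m$, and $\Lambda=\ln(m|\mathcal Y|)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

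A *soft labeling* $\mathbf q\in\Delta^m$ assigns a distribution $q_i$ on $\mathcal Y$ to each example. Its error is
$$\operatorname{err}(\mathbf q)=\sum_i\bigl(1-q_i(y_i)\bigr).$$
As in [1], the labeler sees $(\mathbf x,\mathbf y)$ and chooses a closed convex *label regularization function* $R:\Delta^m\to\mathbb R\cup\{\infty\}$. The learner sees $\mathbf x$ and $R$.

**Assumption 1 (Convex Lipschitz loss).** For each $z$, the function $L(\cdot,z):\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz in the Euclidean norm.

**Assumption 2 ($k$-Bounded labeler).** We have $R(\mathbf y)<\infty$, and $\operatorname{err}(\mathbf q)\le k$ whenever $R(\mathbf q)<\infty$.

For example, the labeler may *hide* $k$ labels, so that $R$ is zero on soft labelings that agree with the other labels and is infinite elsewhere. It may also report a labeling with at most $k/2$ mistakes, together with that bound. The function $R$ need not be separable.

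**Definition 1 (Excess risk).** Let $F(\theta)=E_{z\sim\mathcal D}L(\theta,z)$ and $F_\alpha(\theta)=F(\theta)+\alpha\|\theta\|^2$. Set
$$\mathcal E(\theta)=F(\theta)-\min_{\|\theta'\|\le1}F(\theta'),\qquad \mathcal E_\alpha(\theta)=F_\alpha(\theta)-\min_{\theta'}F_\alpha(\theta').$$

It follows directly that
$$\mathcal E(\theta)\le\mathcal E_\alpha(\theta)+\alpha. \tag{1}$$

**Definition 2 (Fit).** For nonempty $I\subseteq[m]$, let
$$\theta_I(\mathbf q)=\arg\min_\theta\ \frac1{|I|}\sum_{i\in I}\sum_yq_i(y)L(\theta,x_i,y)+\alpha\|\theta\|^2 .$$

GAME solves
$$\min_\theta\max_{\mathbf q\in\Delta^m}\ \frac1m\sum_{i}\sum_yq_i(y)L(\theta,x_i,y)-R(\mathbf q)+\alpha\|\theta\|^2 . \tag{2}$$
It finds a maximin labeling $\tilde{\mathbf q}$, which has $R(\tilde{\mathbf q})<\infty$, and returns $\theta_{[m]}(\tilde{\mathbf q})$. We take both steps to be exact. The output is then the unique minimizer in (2) [1, Theorem 4].

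**Normalization.** Replacing $L(\theta,z)$ by $cL(\theta/c,z)$ with $c=2\alpha m$ preserves Assumption 1. If we also replace $\alpha$ by $1/(2m)$, then every fit and its excess regularized risk are multiplied by $c$. In the rest of this section, and in the proofs of the upper bounds, we therefore take $\alpha=1/(2m)$.

Let $\theta^*$ minimize $F_\alpha$. Choose subgradients $g_z\in\partial L(\theta^*,z)$ with $Eg_z=-\theta^*/m$, and define
$$B_z(\theta)=L(\theta,z)-L(\theta^*,z)-\langle g_z,\theta-\theta^*\rangle .$$
This function is nonnegative and 2-Lipschitz. Write $B(\theta)$ for its mean under $\mathcal D$, and $B_S(\theta)$ for its average over the examples indexed by $S$. Then
$$\mathcal E_\alpha(\theta)=B(\theta)+\frac{\|\theta-\theta^*\|^2}{2m}. \tag{3}$$
Every fit has norm at most $m$, as does $\theta^*$. Hence every fit satisfies $\mathcal E_\alpha\le6m$.

The first lemma bounds the empirical version of (3).

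**Lemma 1.** *Let $I$ be independent of the sample, with $|I|\ge m/2$. Let $\mathbf q$ be any random soft labeling with $\operatorname{err}(\mathbf q)\le\kappa$. Then $\theta=\theta_I(\mathbf q)$ satisfies*
$$E\left[B_I(\theta)+\frac{\|\theta-\theta^*\|^2}{4m}\right]\le4+\frac{32\kappa^2}m .$$

*Proof.* Multiply the objective in Definition 2 by $m$. It then differs from the objective with the true labels by a $4\kappa$-Lipschitz function. Put
$$\rho=\frac m{|I|}\Bigl\|\sum_{i\in I}(g_{z_i}-Eg_z)\Bigr\|+4\kappa .$$
Comparing the objective at $\theta$ and at $\theta^*$ gives
$$mB_I(\theta)+\tfrac12\|\theta-\theta^*\|^2\le\rho\|\theta-\theta^*\|\le\rho^2+\tfrac14\|\theta-\theta^*\|^2 .$$
Independence of the examples gives $E\rho^2\le4m+32\kappa^2$. ∎

The next lemma is our main tool. The labeler can move the fit by a distance of order $\kappa$, and it has exponentially many labelings to choose from. The lemma shows that it cannot use both freedoms at once.

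The usual proof of such a bound samples a few of the changed labels and increases their weights. Here that would give the true labels negative weight and destroy convexity. We instead treat the true objective by exact proximal steps and linearize only the changes.

**Lemma 2.** *Fix $n$ labeled examples, a finite label set $\mathcal Y'$, a loss satisfying Assumption 1, and $0<\omega\le2$. Let $\theta_{\mathbf q}$ minimize*
$$\Phi_{\mathbf q}(\theta)=\omega\sum_{i=1}^n\sum_{y\in\mathcal Y'}q_i(y)L(\theta,x_i,y)+\tfrac12\|\theta\|^2 .$$
*For all $\kappa,\epsilon>0$, the set $\{\theta_{\mathbf q}:\operatorname{err}(\mathbf q)\le\kappa\}$ has an $\epsilon$-cover $\mathcal N$ with*
$$\ln|\mathcal N|\le342\,(\kappa/\epsilon)^2\ln(n|\mathcal Y'|+1).$$

*Proof.* Let $\Phi$ be the objective with the true labels, and let $G=4\kappa$. Given a point $w$ and $s\in\partial\Phi(w)$, choose subgradients $g_{iy}\in\partial L(w,x_i,y)$ such that $s=\omega\sum_ig_{iy_i}+w$. Make this choice by a fixed rule that does not involve $\mathbf q$. The *moves* at $(w,s)$ are the $n|\mathcal Y'|$ vectors
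$$e_{iy}=\omega\kappa\,(g_{iy}-g_{iy_i}).$$
Each has norm at most $G$, and zero is among them.

Fix $\mathbf q$ with error at most $\kappa$. The vector $\bar e=\sum_i\sum_{y\ne y_i}(q_i(y)/\kappa)\,e_{iy}$ is a convex combination of moves, and $s+\bar e\in\partial\Phi_{\mathbf q}(w)$. Strong convexity gives $\langle s+\bar e,w-\theta_{\mathbf q}\rangle\ge\|w-\theta_{\mathbf q}\|^2$. Therefore some move $e$ satisfies
$$\langle s+e,\,w-\theta_{\mathbf q}\rangle\ge\|w-\theta_{\mathbf q}\|^2 . \tag{4}$$
Taking $w$ to minimize $\Phi$ and $s=0$, we see that one ball of radius $G$ covers all the fits. This settles the case $\epsilon\ge G$.

We now refine a $2r$-cover to an $r$-cover, where $r=G2^{-l}$ and $l\ge1$. Let $\gamma=r^2/G^2$, and let $p_0$ be a center within $2r$ of $\theta_{\mathbf q}$. Define
$$w_t=\arg\min_w\ \gamma\Phi(w)+\tfrac12\|w-p_t\|^2,\qquad s_t=\frac{p_t-w_t}\gamma,\qquad p_{t+1}=w_t-\gamma e_t .$$
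Here $s_t\in\partial\Phi(w_t)$, and $e_t$ is a move at $(w_t,s_t)$ satisfying (4). If $\|w_t-\theta_{\mathbf q}\|>r$, then expanding both squares about $w_t$ gives
$$\begin{aligned}
\|p_{t+1}-\theta_{\mathbf q}\|^2-\|p_t-\theta_{\mathbf q}\|^2
&\le-2\gamma\langle s_t+e_t,w_t-\theta_{\mathbf q}\rangle+\gamma^2G^2\\
&\le-r^4/G^2 .
\end{aligned}$$
The initial squared distance is at most $4r^2$. So some $w_t$ with $t\le4G^2/r^2=4^{l+1}$ lies within $r$ of $\theta_{\mathbf q}$.

This point is determined by $p_0$ and the indices $(i,y)$ of the moves. The refinement therefore multiplies the size of the cover by at most $(n|\mathcal Y'|+1)^{4^{l+1}}$. Stop at the first $l$ with $G2^{-l}\le\epsilon$. Then $2^l<8\kappa/\epsilon$, and the exponents sum to at most $\frac{16}3 4^l\le342(\kappa/\epsilon)^2$. ∎

We will use a cover of radius $t$ to control losses of size about $t$. Let $T(\theta,t)=\Pr_{z\sim\mathcal D}[B_z(\theta)>t]$, and let $T_S(\theta,t)$ be the corresponding fraction of the examples indexed by $S$.

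**Lemma 3.** *Let $\theta$ and $S$ be random, and let $a,t_0>0$. Suppose that*
$$E\,T(\theta,5t)\le a\,E\,T_S(\theta,t)+\delta(t)\qquad\text{for all }t\in\{t_0,2t_0,4t_0,\dots\}.$$
*Then $E\,B(\theta)\le5t_0+10a\,E\,B_S(\theta)+5\sum_tt\,\delta(t)$.*

*Proof.* Every $b\ge0$ satisfies $b\le5t_0+5\sum_tt\,\mathbf 1\{b>5t\}$ and $\sum_tt\,\mathbf 1\{b>t\}\le2b$. Apply the first inequality under $\mathcal D$ and the second on $S$. ∎

We also use the following consequence of Jensen's inequality:
$$Ee^{Z_v}\le1\ \text{ for all }v\in\mathcal N\quad\Longrightarrow\quad E\max_{v\in\mathcal N}Z_v\le\ln|\mathcal N| . \tag{5}$$

## 3 Theorems 1, 2 and 3

We begin with the upper bound for GAME. It applies to the fit to any feasible soft labeling, however that labeling was chosen.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\hat\theta=\theta_{[m]}(\mathbf q)$ for any $\mathbf q$ with $R(\mathbf q)<\infty$. For every $\alpha>0$,*
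$$E\,\mathcal E_\alpha(\hat\theta)\lesssim\frac{\sqrt{k\Lambda}+k^2/m}{\alpha m}. \tag{6}$$
*More precisely, for every $M$ with $e\le M\le m/(2k)$,*
$$E\,\mathcal E_\alpha(\hat\theta)\lesssim\frac1{\alpha m}\left(\sqrt{\frac{k\Lambda}{\ln M}}+M\Bigl(1+\frac{k^2}m\Bigr)\right). \tag{7}$$

*Proof.* Normalize $\alpha=1/(2m)$. Generate the training set by drawing $m+k$ independent examples and setting aside a uniformly random set $J$ of $k$ of them. Let $S$ index the others. The labeler sees only $S$, so the examples in $J$ are independent of $\hat\theta$.

Add a dummy label $\bot$ whose loss is identically zero, and extend $\mathbf q$ by assigning $\bot$ to every example in $J$. This is a soft labeling of all $m+k$ examples with error at most $2k$. Its fit in Lemma 2, with $\omega=1$, is $\hat\theta$. So for each $t>0$ there is a set $\mathcal N_t$ containing a point within $t$ of $\hat\theta$, with
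$$\ln|\mathcal N_t|\le h(t):=Ck^2\Lambda/t^2$$
for an absolute constant $C$. This set depends on the $m+k$ examples but not on $J$.

Condition on the $m+k$ examples. For $v\in\mathcal N_t$, let $A_v=\{i:B_{z_i}(v)>3t\}$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [13, Theorem 4]. Hence
$$E_J\,M^{|A_v\cap J|}\le\left(1+\frac{(M-1)|A_v|}{m+k}\right)^k\le\exp\left(\frac{Mk|A_v|}m\right).$$
Since $Mk/m\le\frac12\le\frac12\ln M$, inequality (5) yields
$$E\max_{v\in\mathcal N_t}\left(\frac{\ln M}2\,|A_v\cap J|-\frac{Mk}m\,|A_v\cap S|\right)\le h(t).$$

Take $v$ within $t$ of $\hat\theta$. Because $B_z$ is 2-Lipschitz, $A_v$ contains every $i$ with $B_{z_i}(\hat\theta)>5t$, and every $i\in A_v$ has $B_{z_i}(\hat\theta)>t$. Therefore
$$E\,T(\hat\theta,5t)\le2M\,E\,T_S(\hat\theta,t)+\frac{2Ck\Lambda}{t^2\ln M}.$$
Lemma 3 with $t_0=\sqrt{k\Lambda/\ln M}$ gives $E\,B(\hat\theta)\lesssim t_0+M\,E\,B_S(\hat\theta)$. Now (7) follows from Lemma 1 and (3).

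If $k\le m/(2e)$, then (6) is the case $M=e$. Otherwise it follows from $\mathcal E_\alpha\le6m$. ∎

The next lower bound applies to every learner. It is a standard two-point argument, and its labeler makes no essential use of seeing the whole sample.

**Theorem 2.** *For every learner $\hat\theta$ there is an instance satisfying Assumptions 1 and 2, with $d=1$ and two labels, on which*
$$E\,\mathcal E(\hat\theta)\gtrsim\frac1{\sqrt m}+\frac km .$$
*For every $\alpha>0$ there is also such an instance on which $E\,\mathcal E_\alpha(\hat\theta)\gtrsim(1+k^2/m)/(\alpha m)$.*

*Proof.* Let $\mathcal X=\{0,1\}$, $\mathcal Y=\{-1,1\}$ and $L(\theta,x,y)=x|\theta-by|$. Consider two pairs of instances, each indexed by $\sigma=\pm1$.

In the first pair, $\Pr[x=1]=p:=k/(2m)$. The label is $\sigma$ when $x=1$ and is $1$ otherwise. If at most $k$ examples have $x=1$, the labeler hides their labels, and otherwise it hides nothing. The former case has probability at least $1/2$ by Markov's inequality.

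In the second pair, $x=1$ always, nothing is hidden, and $\Pr[y=\sigma]=(1+p)/2$ with $p:=1/(4\sqrt m)$. The relative entropy between the two sample distributions is at most $3mp^2=3/16$.

In either pair, the two laws of the learner's input are within total variation distance $1/2$. For the second pair this is Pinsker's inequality.

With $b=1$ we have $\mathcal E(\theta)\ge p|\theta-\sigma|$, and the sum over $\sigma$ is at least $2p$. With $b=1/(2\alpha)$ the regularized optimum is $\sigma p/(2\alpha)$. Thus $\mathcal E_\alpha(\theta)\ge\alpha(\theta-\sigma p/(2\alpha))^2$, and the sum over $\sigma$ is at least $p^2/(2\alpha)$. Averaged over $\sigma$, the expected excess risks are at least $p/2$ and $p^2/(8\alpha)$ respectively. Use the pair with the larger $p$. ∎

We now show that the term $\sqrt k$ in Theorem 1 is necessary. The labeler hides labels so that the examples that remain labeled form a codeword. The loss ties each codeword to a direction that is harmless on that codeword and costly on most other examples. The ridge penalty would prefer to average this direction with those of other codewords, but they are too far away for this to pay.

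**Theorem 3.** *Let $m\ge8$, $1\le k\le m^{2/3}$ and $\alpha_0>0$. There is an instance satisfying Assumption 1, with two labels, $d=O(m^2)$, and a labeler who only hides at most $k$ labels, such that the following holds. With probability at least $1/16$, simultaneously for all $\alpha\ge\alpha_0$, the output $\hat\theta$ of GAME satisfies*
$$\mathcal E_\alpha(\hat\theta)\ge\frac{\sqrt k}{2000\,\alpha m}\qquad\text{and}\qquad\mathcal E(\hat\theta)\ge\frac{k^{1/4}}{1000\sqrt m}.$$
*Both excess risks are nonnegative on this instance, so bounds of the same order hold in expectation.*

*Proof.* Let $n=m-k$, $N=m^2$ and $s=\lfloor k/9\rfloor+1$, so that $k/9\le s\le k\le n$. Examples are uniform on $\mathcal X=[N]$. The label set is $\{0,1\}$, and the true label is always $1$.

*The code.* Call two distinct $n$-subsets $c,c'$ of $[N]$ *close* if $|c\setminus c'|<s$. The number of sets close to a given one is at most
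$$(nN)^{s-1}\le m^{k/3}\le(m/k)^k\le Q:=\binom mk .$$
Mark each $n$-subset independently with probability $1/(4Q)$. Let $\mathcal C$ consist of the marked sets that are close to no other marked set.

Fix an $m$-set $S$. For each $n$-subset $c\subset S$, consider the event that $c$ is marked, while no other $n$-subset of $S$ and no set close to $c$ is marked. These $Q$ events are disjoint, and each has probability at least $1/(8Q)$. We can therefore fix $\mathcal C$ so that at least $1/8$ of all $m$-sets contain a codeword.

The $m$ training examples are distinct with probability at least $1/2$. So with probability at least $1/16$ they are distinct and contain some $c\in\mathcal C$. In that event the labeler hides the $k$ labels outside $c$. Otherwise it hides nothing.

*The loss.* Since $|\mathcal C|\le m^{2m}$, normalized random sign vectors provide unit vectors $(v_c)_{c\in\mathcal C}$ in dimension $O(m\log m)$ with $|\langle v_c,v_{c'}\rangle|\le1/2$ for $c\ne c'$. Let $\mathbf 1_c\in\mathbb R^N$ be the indicator of $c$, and define
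$$p_c=(\mathbf 1_c,\ \sqrt s\,v_c,\ \sqrt s),\qquad K=\operatorname{cone}\{p_c:c\in\mathcal C\},\qquad K_x=\operatorname{cone}\{p_c:x\in c\in\mathcal C\}.$$
The cone of the empty set is $\{0\}$. For a vector $u=(a,v,b)$ with the same three blocks, put
$$f(u,x)=-a_x+\frac{2b}{3\sqrt s}+2\operatorname{dist}(u,K_x).$$
This function is convex, positively homogeneous and $3.21$-Lipschitz in $u$.

The parameter is $\theta=(u,\zeta)$ with $\zeta\in\mathbb R$. Let $\epsilon=k^{1/4}/(2\sqrt m)\le1/2$, and set
$$L(\theta,x,1)=\tfrac14f(u,x)+\epsilon\max(1-\zeta,0),\qquad L(\theta,x,0)=H:=1+\frac1{2\alpha_0}.$$
Assumption 1 holds because $(3.21/4)^2+1/4<1$.

The mean over $x$ of the linear part of $f$ is 2-Lipschitz. It equals $2/3-n/N>0$ at each $p_c$, so it is nonnegative on $K$. As $K_x\subseteq K$, it follows that $E_xf(u,x)\ge0$ for every $u$. Hence $F\ge0$, and $F$ vanishes at the unit vector $(0,1)$.

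*The output of GAME.* Suppose the labeled examples form $c\in\mathcal C$. Each hidden example contributes $\max(H,L(\theta,x,1))$ to the sum in (2). Replacing this contribution by $H$ can only decrease the objective. The minimizer of the new objective has norm at most $1/(2\alpha)$, and at such points the replacement changes nothing. It is therefore the output of GAME.

The new objective separates in $u$ and $\zeta$. Its minimizer has $\hat\zeta\le\epsilon/(2\alpha)$. By homogeneity it has $\hat u=u^\circ/(8\alpha m)$, where $u^\circ$ minimizes
$$\tfrac12\|u\|^2-\langle r,u\rangle+2\sum_{x\in c}\operatorname{dist}(u,K_x),\qquad r=\Bigl(\mathbf 1_c,\ 0,\ -\frac{2n}{3\sqrt s}\Bigr). \tag{8}$$

We claim that $u^\circ=\tau p_c$, where $\tau=n/(3(n+2s))\in[1/9,1/3]$. Let $r'=r-\tau p_c$. We have $\langle r',p_c\rangle=n/3-\tau(n+2s)=0$. For any other codeword $c'$,
$$\begin{aligned}
\langle r',p_{c'}\rangle=\langle r',p_{c'}-p_c\rangle
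&=-(1-\tau)|c\setminus c'|+\tau s\bigl(1-\langle v_c,v_{c'}\rangle\bigr)\\
&\le-\tfrac23s+\tfrac12s<0 .
\end{aligned}$$
Also $\|r'\|\le\|r\|\le2n$. Consequently, for every $u$,
$$\langle r',u-\tau p_c\rangle\le2n\operatorname{dist}(u,K)\le2\sum_{x\in c}\operatorname{dist}(u,K_x).$$
The last expression vanishes at $\tau p_c$, so $r'$ is a subgradient of it there. The rest of (8) has gradient $-r'$ at that point, which proves the claim.

*The risk.* Let $x\notin c$. The vector $(0,v_c,-1/2)$ has norm $\sqrt5/2$. Its inner product is nonpositive with every point of $K_x$, and equals $\tau\sqrt s/2$ with $u^\circ$. Thus
$$\operatorname{dist}(u^\circ,K_x)\ge\tau\sqrt{s/5}\ge\sqrt k/61 .$$
At least half of $\mathcal X$ lies outside $c$, and the mean linear part of $f$ is nonnegative at $u^\circ$. So $E_xf(u^\circ,x)\ge\sqrt k/61$, and
$$\tfrac14E_xf(\hat u,x)\ge\frac{\sqrt k}{2000\,\alpha m}. \tag{9}$$

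The function $F_\alpha$ also separates, and its $u$-part is minimized at zero. Hence (9) proves the first inequality of the theorem.

If $\alpha\le\epsilon$, the right side of (9) is at least $\epsilon/500$. If $\alpha>\epsilon$, then $\hat\zeta\le1/2$, and the $\zeta$-part of the risk is at least $\epsilon/2$. Both parts of the risk are nonnegative, so $\mathcal E(\hat\theta)\ge\epsilon/500$ in either case. ∎

Because Theorem 3 holds for all $\alpha\ge\alpha_0$ at once, choosing $\alpha$ from the data within this range does not help. The proof also applies to the ridge-regularized fit that simply ignores the unlabeled examples.

**Corollary 1.** *Fix $\mathcal Y$ and $\beta\in(0,1)\setminus\{2/3\}$, and let $k=\lfloor m^\beta\rfloor$. Over instances satisfying Assumptions 1 and 2, GAME has*
$$\sup E\,\mathcal E_\alpha=\Theta\left(\frac{\sqrt k+k^2/m}{\alpha m}\right),\qquad\inf_{\alpha>0}\,\sup E\,\mathcal E=\Theta\left(\frac{k^{1/4}}{\sqrt m}+\frac km\right)$$
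*as $m\to\infty$, with constants depending only on $\beta$ and $|\mathcal Y|$. For arbitrary $k$, these rates hold up to factors $O(\Lambda^{1/2})$ and $O(\Lambda^{1/4})$ respectively.*

*Proof.* For the lower bounds, use Theorem 3 when $k\le m^{2/3}$ and Theorem 2 otherwise. Any additional labels can be given the same loss as an existing label.

For the upper bound with $\beta<2/3$, apply (7) with $M=\frac12\min(\sqrt k,\,m/k^{3/2})$. This value is admissible for large $m$, satisfies $M(1+k^2/m)\le\sqrt k$, and has $\ln M=\Omega(\ln m)$. For $\beta>2/3$, and for arbitrary $k$, apply (6). The bounds on $\mathcal E$ follow by optimizing $\alpha$ in (1). ∎

## 4 Analysis of Algorithm 1

The labeler in Theorem 3 succeeds because it knows exactly which examples will be fitted. The following algorithm denies it that knowledge.

> **Algorithm 1** Half-sample fit
>
> 1. **Given:** examples $\mathbf x$, label regularization function $R$, and $\alpha>0$.
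> 2. Find any $\mathbf q$ with $R(\mathbf q)<\infty$, for instance the labeling found by GAME.
> 3. Draw $y_i'\sim q_i$ independently for each $i\in[m]$.
> 4. Draw a uniformly random set $I\subseteq[m]$ of size $\lceil m/2\rceil$.
> 5. **Return:** $\tilde\theta=\theta_I(\mathbf y')$.

The algorithm never looks at the discarded examples again, but the analysis uses them as a test set. Stability compares the fitted half with the discarded half. Lemma 2 then compares the discarded half with the distribution.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. For every $\alpha>0$, Algorithm 1 satisfies*
$$E\,\mathcal E_\alpha(\tilde\theta)\lesssim\frac{m+k^2+\ln^4|\mathcal Y|}{\alpha m^2}.$$
*With $\alpha=1/\sqrt m+(k+\ln^2|\mathcal Y|)/m$, it satisfies*
$$E\,\mathcal E(\tilde\theta)\lesssim\frac1{\sqrt m}+\frac{k+\ln^2|\mathcal Y|}m .$$
*Both bounds match Theorem 2 up to absolute constants whenever $\ln^2|\mathcal Y|\le k+\sqrt m$.*

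*Proof.* Normalize $\alpha=1/(2m)$, and let $\kappa=\lceil6k+\log_2m\rceil$. Given the sample and $\mathbf q$, the number of mistakes in $\mathbf y'$ is a sum of independent indicators with mean at most $k$. By the Chernoff bound it exceeds $\kappa$ with probability at most $2^{-\kappa}\le1/m$.

For the analysis, replace $\mathbf y'$ by the true labeling on that event. This changes $E\,\mathcal E_\alpha$ by at most $6$, since every fit has $\mathcal E_\alpha\le6m$. We may thus assume $\operatorname{err}(\mathbf y')\le\kappa$. The set $I$ remains independent of the sample and of $\mathbf y'$. Let $J=[m]\setminus I$, so that $|J|\ge m/3$.

*From $I$ to $J$.* Condition on the sample and on $\mathbf y'$. Pick $i\in I$ and $j\in J$ uniformly, and let $I'=(I\setminus\{i\})\cup\{j\}$. After multiplication by $m$, the objectives for $I$ and $I'$ are 1-strongly convex and differ by a 4-Lipschitz function. Their minimizers are therefore within distance $4$, and
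$$B_{z_j}(\theta_I(\mathbf y'))\le B_{z_j}(\theta_{I'}(\mathbf y'))+8 .$$
The pair $(I',j)$ has the same distribution as $(I,i)$. Taking expectations and applying Lemma 1,
$$E\,B_J(\tilde\theta)\le E\,B_I(\tilde\theta)+8\lesssim1+\kappa^2/m . \tag{10}$$

*From $J$ to $\mathcal D$.* Now condition only on $I$ and the true examples $(z_i)_{i\in I}$. These determine the set of fits to all labelings of $I$ with at most $\kappa$ mistakes, and $\tilde\theta$ belongs to this set. It has at most $(m|\mathcal Y|)^\kappa$ elements. Combining this count with Lemma 2, it has a $t$-cover $\mathcal N_t$ with
$$\ln|\mathcal N_t|\le h(t):=C\Lambda\min(\kappa,\ \kappa^2/t^2)$$
for an absolute constant $C$.

The examples in $J$ are independent of this cover. An indicator $Z$ with mean $p$ satisfies $Ee^{-Z}\le e^{-p/2}$. So (5) gives
$$E\max_{v\in\mathcal N_t}\ |J|\left(\tfrac12T(v,3t)-T_J(v,3t)\right)\le h(t).$$
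Taking $v$ within $t$ of $\tilde\theta$, we obtain
$$E\,T(\tilde\theta,5t)\le2\,E\,T_J(\tilde\theta,t)+\frac{6h(t)}m .$$

Apply Lemma 3 with $t_0=1$. Splitting the sum at $t=\sqrt\kappa$ shows that $\sum_tt\,h(t)\lesssim\kappa^{3/2}\Lambda$. Together with (3), (10) and Lemma 1, this yields
$$E\,\mathcal E_\alpha(\tilde\theta)\ \lesssim\ 1+\frac{\kappa^2+\kappa^{3/2}\Lambda}m\ \lesssim\ 1+\frac{\kappa^2+\Lambda^4}m\ \lesssim\ 1+\frac{k^2+\ln^4|\mathcal Y|}m .$$
The second step is Young's inequality, and the third uses $\ln^4m\lesssim m$. Undoing the normalization proves the first bound. The second follows from (1). ∎

By convexity, the average of $\tilde\theta$ over the algorithm's random choices obeys the same bounds. The minimax rate is therefore also attained by a deterministic learner.

## 5 Conclusion

For convex Lipschitz losses, a fixed finite label set and a $k$-bounded labeler, learning at the optimal rate does not require uniform convergence. GAME misses that rate by a polynomial factor when $k=\lfloor m^\beta\rfloor$ with $0<\beta<2/3$, and fitting a random half of the sample removes the loss.

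Our bounds for GAME leave a logarithmic gap when $k$ is subpolynomial or close to $m^{2/3}$. Our upper bounds hold in expectation, and we have not shown that their dependence on $|\mathcal Y|$ is optimal. The loss in Theorem 3 is nonsmooth and specially constructed, so that theorem does not show that GAME is suboptimal for log-linear models.
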